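# Incentive-Compatible Experiments: A Counterexample and Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider experiments in which strategic agents choose how to administer a treatment, and the agent with the highest score wins. The main theorem of Toulis, Parkes, Pfeffer and Zou asserts that a condition on the means and variances of the scores makes each agent's best-performing action a dominant strategy. We show that this theorem is false as stated, so it cannot be proved at full strength. An example from the same paper refutes it at every sample size.

We then prove two replacements, both for any number of agents and with interference allowed. The first gives incentive compatibility in the large-sample limit. Its proof takes a few lines and uses neither normality nor variances. The second gives strict incentives at every sample size under the normal approximation. Within that approximation, it recovers the designs that the original theorem was used to justify.

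## 1 Introduction

An experiment that awards a prize also creates a game. Suppose that a firm tests several advertising vendors and hires the one with the highest measured profit. The firm would like each vendor to run the campaign with the highest expected profit. A vendor who expects to lose may prefer a worse campaign with a more variable result.

Toulis et al. [7] formalized this problem. They call a design *incentive-compatible* if each agent maximizes its chance of winning by maximizing its performance, whatever the others do. Their main result, Theorem 3.1, proposes a sufficient condition in terms of an agent's mean score divided by the standard deviation of its lead over a rival. Throughout, references to [7] follow the numbering of its arXiv version.

### 1.1 Results

The proposed condition is not sufficient, for two independent reasons. First, the chance of beating a rival depends on the *difference* of two mean scores, and the condition omits the rival's mean (Example 1(a)). Second, an agent can improve its chance against every rival separately and still become less likely to beat them all (Example 1(d)). We know of no earlier correction.

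Neither of our positive results is therefore the printed theorem.

- **Theorem 3.1** replaces the variance condition with monotonicity of the score, and concludes that no fixed deviation is profitable in the limit. The proof is a comparison of three real numbers. It needs no Delta method, covariance matrix or normal distribution function.
- **Theorem 3.2** keeps the strict conclusion at every sample size, under the normal approximation used in [7], and corrects the hypothesis. With two agents, the corrected hypothesis is also necessary. For the designs to which [7] applies its theorem, the proof is a single inclusion of events.

Proposition 3.1 gives two conditions that can be added to the original hypothesis to make it sufficient under the normal approximation. No proof below relies on a result of [7].

## 2 Preliminaries

This section fixes notation, states the original claim, and shows that it fails.

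### 2.1 Actions and scores

There are $n\ge2$ agents, each assigned $k$ units. Agent $i$ selects an action $A_i\in\mathcal A_i$ with *performance* $\chi(A_i)\in\mathbb R$. Its *natural action* $A_i^\star$ is the unique maximizer of $\chi$ on $\mathcal A_i$. The distribution of the outcomes may depend on the whole profile $\mathbf A=(A_1,\dots,A_n)$, which allows interference.

From the outcomes, the experimenter computes an *identifying statistic* $T\in\mathbb R^n$. This means that, for every fixed profile, as $k\to\infty$,

$$
\sqrt k\,\big(T-(\chi(A_1),\dots,\chi(A_n))\big)\xrightarrow{D}\mathcal N(0,\Sigma(\mathbf A)). \tag{1}
$$

Agent $i$ receives the score $f(T_i)$, where $f$ is differentiable at every attainable performance. The highest score wins, and ties may be broken by any rule. The asymptotic means and covariance matrix of the scores are described by

$$
g_j=f(\chi(A_j)),\qquad V=(v_{jl})=J\,\Sigma(\mathbf A)\,J,\qquad J=\operatorname{diag}\big(f'(\chi(A_j))\big).
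$$

### 2.2 Incentive compatibility

A *deviation* consists of an agent $i$, actions $\mathbf A_{-i}$ of its rivals, and an action $\alpha\ne A_i^\star$. Given a deviation, unstarred quantities are evaluated at $(\alpha,\mathbf A_{-i})$, and starred quantities at $(A_i^\star,\mathbf A_{-i})$. Even under interference, $g_j^\star=g_j$ for every rival $j$.

Let $P$ be the probability that agent $i$ wins, and put

$$
s_j=(v_{ii}+v_{jj}-2v_{ij})^{1/2},\qquad j\ne i.
$$

**Definition 2.1.** A design is *incentive-compatible* if $P^\star>P$ at every deviation.

In this notation, Theorem 3.1 of [7] claims that a design is incentive-compatible if, at every deviation,

$$
\frac{g_i^\star}{s_j^\star}>\frac{g_i}{s_j}\qquad\text{for all }j\ne i. \tag{2}
$$

In Examples 1(a)–(d), performance is the expected outcome and $T_i$ is the sample mean for agent $i$. Unless stated otherwise, outcomes are independent and $f(x)=x$. We write $\Phi$ for the standard normal distribution function.

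**Example 1(a). – Normal outcomes.** These numbers come from Example 2(a) of [7]. Agent 1 chooses between outcome distributions $\mathcal N(2,20)$ and $\mathcal N(1.5,100)$, so the first is its natural action. Agent 2 has the single action $\mathcal N(9,1)$. There is only one deviation, and it satisfies (2), because

$$
\frac{2}{\sqrt{21}}>\frac{1.5}{\sqrt{101}}.
$$

However, $7/\sqrt{21}>1>7.5/\sqrt{101}$. Hence, for every $k\ge1$,

$$
P^\star=\Phi\Big(-\frac{7\sqrt k}{\sqrt{21}}\Big)<\Phi\Big(-\frac{7.5\sqrt k}{\sqrt{101}}\Big)=P.
$$

Toulis et al. themselves observe that this design is not incentive-compatible. Since it satisfies (2), it refutes their theorem. The scores are exactly normal, so approximation error plays no part.

### 2.3 The role of asymptotics

The quantities $\chi$, $\Sigma$ and $f$ do not determine whether Definition 2.1 holds, even when all variances are equal.

**Example 1(b). – Bounded outcomes.** Agent 1 chooses between the uniform distribution on $\{1,3\}$, which is its natural action, and $\mathcal N(1,1)$. Agent 2's outcomes are uniform on $\{4,6\}$. Every variance is 1, and $P^\star=0<P$ for every $k$. If the uniform distributions are replaced by normal ones with the same means and variances, then $\chi$, $\Sigma$ and $f$ are unchanged, but

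$$
P^\star=\Phi\big(-3\sqrt{k/2}\big)>\Phi\big(-4\sqrt{k/2}\big)=P.
$$

We therefore distinguish two ways of using (1). One is to take limits of the true winning probabilities. The other, which is the practice in [7], is to treat the scores as normal.

**Definition 2.2.** A design is *incentive-compatible in the limit* if $\liminf_{k\to\infty}(P^\star-P)\ge0$ at every deviation.

**Definition 2.3.** Let $X\sim\mathcal N(g,V/k)$, and let $Q=\Pr(X_i>X_j\text{ for all }j\ne i)$. A design is *incentive-compatible under the normal approximation* if $Q^\star>Q$ at every deviation and for every $k$.

Our analysis draws on ideas from the study of contests and of normal probabilities.

- That weak contestants favor variability, and strong ones avoid it, is well known; see Tsetlin et al. [8]. This is the effect in Example 1(a).
- Gaba et al. [2] study the choice of variances and correlations in normal contests. Evans et al. [1] show that pairwise winning probabilities do not determine overall ones. They also show that, among three or more independent normal scores with equal means, a contestant gains from increasing its variance.
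- Our general fixed-sample result uses the inequality of Slepian [6]. We include its standard proof, which rests on an identity of Plackett [4]. See Joag-Dev et al. [3] for extensions, and Rinott and Santner [5] for a related use of normal inequalities in selecting the best treatment.

## 3 Theory of incentive-compatible designs

We begin with the true winning probabilities. Both theorems of this section are proved in Appendix A.

**Theorem 3.1.** *Suppose that $g_i^\star>g_i$ at every deviation, as holds whenever $f$ is strictly increasing on the attainable performances. Then, at every deviation, $P\to0$ or $P^\star\to1$. In particular, the design is incentive-compatible in the limit.*

The reason is that the best rival score converges to a number that agent $i$ cannot influence. Either the deviation falls below that number, or the natural action exceeds it. The monotonicity hypothesis also appears in Theorem 4.1 of [7], and condition (2) cannot take its place.

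**Example 1(c). – A decreasing score.** Let $f(x)=-x$. Agent 1 chooses between $\mathcal N(2,15)$ and $\mathcal N(1,1)$, and agent 2 plays $\mathcal N(1.5,1)$. Condition (2) holds, since $-2/4>-1/\sqrt2$. But the lower sample mean wins, so $P^\star\to0$ and $P\to1$. The printed theorem thus fails even in the sense of Definition 2.2.

Theorem 3.1 permits gains that vanish as $k$ grows, such as the gain in Example 1(a). To exclude them, we pass to the normal approximation and consider the *margins* $X_i-X_j$, for $j\ne i$. Whenever we use this approximation, we assume that the margins have a nonsingular covariance matrix, for every agent and profile. With two agents this says only that $s_j>0$, which (2) already requires.

Let $R$ be the correlation matrix of the margins, and put

$$
z_j=\frac{g_i-g_j}{s_j},\qquad j\ne i.
$$

**Theorem 3.2.** *A design is incentive-compatible under the normal approximation if, at every deviation,*

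$$
z_j^\star>z_j\qquad\text{for all }j\ne i, \tag{3}
$$

$$
R_{jl}^\star\ge R_{jl}\qquad\text{for all }j,l\ne i. \tag{4}
$$

*For $n=2$, condition (4) is automatic, and (3) is necessary as well as sufficient.*

Condition (3) restores the rival's mean, and condition (4) connects the pairwise contests to the overall one. The original criterion can now be completed.

**Proposition 3.1.** *A design is incentive-compatible under the normal approximation if every deviation satisfies (2), (4), and*

$$
g_j\,(s_j^\star-s_j)\ge0\qquad\text{for all }j\ne i. \tag{5}
$$

*Proof.* We have

$$
z_j^\star-z_j=\Big(\frac{g_i^\star}{s_j^\star}-\frac{g_i}{s_j}\Big)+\frac{g_j\,(s_j^\star-s_j)}{s_j\,s_j^\star}.
$$

The first term is positive by (2), and the second is nonnegative by (5). Thus (3) holds, and Theorem 3.2 applies. ∎

Neither added condition can be dropped. Example 1(a) satisfies (2) and (4), and Example 1(d) below satisfies (2) and (5).

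## 4 Experiments without interference

Suppose that outcomes are independent across agents, that they depend only on the assigned agent's action, and that each agent is scored on its own units. We use only the following consequence, together with positivity of the variances.

**Assumption 4.1.** $V=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, where $\sigma_j>0$ depends only on $A_j$.

**Proposition 4.1.** *Under Assumption 4.1, a design is incentive-compatible under the normal approximation if every deviation satisfies one of the following:*

*(a) $\sigma_i^\star=\sigma_i$ and $g_i^\star>g_i$;*

*(b) $\sigma_i^\star\ge\sigma_i$, condition (2) holds, and $g_j\ge0$ for all $j\ne i$.*

*Proof.* The margins have a nonsingular covariance matrix because $V$ is positive definite. For distinct rivals $j$ and $l$,

$$
s_j^2=\sigma_i^2+\sigma_j^2,\qquad 
R_{jl}=\Big(1+\frac{\sigma_j^2}{\sigma_i^2}\Big)^{-1/2}\Big(1+\frac{\sigma_l^2}{\sigma_i^2}\Big)^{-1/2}.
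$$

Both expressions increase with $\sigma_i$, so (4) holds in either case. In case (a), $s_j^\star=s_j$, which gives (3). In case (b), condition (5) holds, and (3) follows as in Proposition 3.1. Now apply Theorem 3.2. ∎

Part (a) recovers the variance-stabilization result of [7, Theorem 4.1] under the normal approximation. Example 1(b) shows that this qualification is needed. Part (b) shows that the original criterion is valid for any number of agents when mean scores are nonnegative and the natural action is the riskiest.

**Example 2(a). – Poisson outcomes.** Each agent chooses a Poisson rate $\lambda_i>0$ and is scored by its sample mean, so $g_i=\sigma_i^2=\lambda_i$. The ratio $\lambda_i/\sqrt{\lambda_i+\lambda_j}$ is strictly increasing in $\lambda_i$, and part (b) applies. This extends Example 3(a) of [7] from two agents to any number.

## 5 Experiments with interference

The corrected criterion also covers the two-agent viral marketing design of [7, Examples 3(f)–(g)].

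**Example 2(b). – Poisson outcomes with interference.** Agent $i$ chooses rates $(\lambda_i,\lambda_i')$, with performance $\chi_i=\lambda_i+\lambda_i'>0$. It has two test sets of $k/2$ units each. If $j$ is its rival, these have Poisson rates $\lambda_i+\gamma\lambda_j'$ and $\lambda_i'+\gamma\lambda_j$, where $0\le\gamma<1$ is known. All outcomes are independent.

Let $S_i$ be the sum of agent $i$'s two sample means. It has mean $\chi_i+\gamma\chi_j$ and variance $2(\chi_i+\gamma\chi_j)/k$. By the central limit theorem,

$$
T_i=\frac{S_i-\gamma S_j}{1-\gamma^2}
$$

defines an identifying statistic. Take $f(x)=x$. Since $T_i-T_j=(S_i-S_j)/(1-\gamma)$, we obtain

$$
s_j^2=\frac{2(1+\gamma)}{(1-\gamma)^2}\,(\chi_i+\chi_j).
$$

Both $s_j$ and $\chi_i/s_j$ are strictly increasing in $\chi_i$, and $g_j=\chi_j>0$. Thus (2) and (5) hold, and (4) is automatic. By Proposition 3.1, the design is incentive-compatible under the normal approximation.

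With three agents, interference creates a further difficulty: an agent may gain by making its rivals' scores move together.

**Example 1(d). – Normal outcomes with interference.** All outcomes are jointly normal with variance 1. Agents 2 and 3 each have one action, with mean 10. Their units form $k$ independent pairs, with correlation $r$ within each pair. Agent 1's outcomes are independent of theirs and have mean $\mu$. Its natural action gives $(\mu,r)=(1,-\tfrac12)$, and its other action gives $(\mu,r)=(0,\tfrac12)$.

Under either action $s_2=s_3=\sqrt2$, so (2), (3) and (5) all hold. Agent 1 wins when

$$
T_1-\tfrac12(T_2+T_3)>\tfrac12\,|T_2-T_3|.
$$

The left side has mean $\mu-10$ and variance $(3+r)/(2k)$. It is uncorrelated with, and hence independent of, $\tfrac12(T_2-T_3)$, which has mean 0 and variance $(1-r)/(2k)$. Therefore, for independent standard normal variables $\xi$ and $\eta$,

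$$
P^\star=\Pr\Big(\xi>\sqrt{\tfrac{324}{5}k}+\sqrt{\tfrac35}\,|\eta|\Big),\qquad
P=\Pr\Big(\xi>\sqrt{\tfrac{400}{7}k}+\sqrt{\tfrac17}\,|\eta|\Big).
$$

Since $324/5>400/7$ and $3/5>1/7$, we have $P^\star<P$ for every $k$. The natural action is better against each rival and worse against the two together.

## 6 Conclusion

The criterion in Theorem 3.1 of [7] does not imply incentive compatibility, whether that is understood exactly, in the limit, or under the normal approximation. In the limit, an increasing score of a consistent statistic is enough. Under the normal approximation, it is enough that the natural action uniquely maximizes each standardized margin and does not lower the correlations between margins. The variance-stabilized and viral marketing designs of [7] meet these conditions.

## Appendix A. Proofs

**Theorem 3.1.** *If $g_i^\star>g_i$ at every deviation, then at every deviation $P\to0$ or $P^\star\to1$, and the design is incentive-compatible in the limit.*

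*Proof.* By (1) and continuity of $f$, each score $f(T_j)$ converges in probability to $f(\chi(A_j))$. Fix a deviation, and let $M=\max_{j\ne i}g_j$. Under both profiles, the best rival score converges in probability to $M$.

Since $g_i<g_i^\star$, we have $g_i<M$ or $M<g_i^\star$. In the first case $P\to0$, and in the second $P^\star\to1$. Either implies $\liminf(P^\star-P)\ge0$. ∎

This proof uses only the consistency of $T$ and the continuity of $f$ at attainable performances.

For the second theorem, let $F_R(c)=\Pr(W_j<c_j\text{ for all }j)$, where $W\sim\mathcal N(0,R)$.

**Theorem 3.2.** *If (3) and (4) hold at every deviation, then the design is incentive-compatible under the normal approximation. For $n=2$, condition (3) is necessary and sufficient.*

*Proof.* Fix a deviation, and put $W_j=\sqrt k\,\big(z_j-(X_i-X_j)/s_j\big)$ for $j\ne i$. Then $W\sim\mathcal N(0,R)$, and $X_i>X_j$ exactly when $W_j<\sqrt k\,z_j$. The same holds for the starred profile. Hence

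$$
Q=F_R(\sqrt k\,z)<F_R(\sqrt k\,z^\star)\le F_{R^\star}(\sqrt k\,z^\star)=Q^\star.
$$

The first inequality is an inclusion of events, by (3). It is strict because $W$ has a positive density. The second follows from (4) and Lemma A.1 below.

For $n=2$ we have $Q=\Phi(\sqrt k\,z_j)$, so $Q^\star>Q$ is equivalent to (3). ∎

With two agents, or in the variance-stabilized case, $R^\star=R$ and the lemma is not needed.

**Lemma A.1** (Slepian [6]). *If $R$ and $R^\star$ are positive definite $d\times d$ correlation matrices with $R^\star\ge R$ entrywise, then $F_{R^\star}(c)\ge F_R(c)$ for every $c\in\mathbb R^d$.*

*Proof.* For $0\le t\le1$, let $R_t=(1-t)R+tR^\star$. The density of $\mathcal N(0,R_t)$ is

$$
p_t(x)=(2\pi)^{-d}\int_{\mathbb R^d}\exp\big(-\mathrm i\,u^\top x-\tfrac12u^\top R_tu\big)\,du.
$$

The eigenvalues of $R_t$ stay in a compact subset of $(0,\infty)$. The integrand, $p_t$, and their derivatives therefore have Gaussian decay uniformly in $t$, which justifies differentiating under the integral signs. Since $R_t$ has constant diagonal, we obtain Plackett's identity [4],

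$$
\frac{\partial p_t}{\partial t}=\sum_{j<l}(R^\star_{jl}-R_{jl})\,\frac{\partial^2p_t}{\partial x_j\,\partial x_l}.
$$

Integrate it over $\{x:x_h<c_h\text{ for all }h\}$. Integrating $\partial^2p_t/\partial x_j\partial x_l$ first in $x_j$ and $x_l$ leaves $p_t$ evaluated at $x_j=c_j$ and $x_l=c_l$, which is nonnegative. Every coefficient $R^\star_{jl}-R_{jl}$ is also nonnegative. Thus $\frac{d}{dt}F_{R_t}(c)\ge0$. ∎
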